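# Non-parametric estimation beyond a censoring threshold for the classical risk process perturbed by diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson risk process perturbed by diffusion is observed over $n$ periods of fixed length $h$, and every period loss above a fixed threshold is censored. The claim distribution is unknown. The premium rate, the claim intensity and the volatility are known only to lie within given bounds, with volatility at least $\sigma_->0$. We prove that the claims can be recovered, in the weak sense, up to the size
$$R_n=\sigma_-\sqrt{\frac{3h\log n}{4\mathsf K}}\approx0.681\,\sigma_-\sqrt{h\log n}$$
and no further, where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $1/3$. Under a Pareto bound of index $p>1$ on the claim tail and a lower bound on the safety margin, we determine the minimax uniform risk for the survival probability. For $p<11/2$ it is asymptotic to an explicit constant times $R_n^{1-p}$. For $p\ge11/2$ it has order $(\log n)^{-9/4}$, the same as without censoring.

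## 1. Introduction

We consider the surplus process
$$X_t=x+ct+\sigma B_t-\sum_{i=1}^{N_t}\gamma_i .\tag{1.1}$$
Here $c>0$ is the premium rate, $B$ is a Brownian motion, $N$ is a Poisson process of rate $\lambda$, and the claims $\gamma_i>0$ are i.i.d. with distribution $F$. These three random elements are independent. We write $m=c-\lambda E\gamma_1$ for the safety margin and $\Phi(x)$ for the probability that ruin never occurs. The model is due to Gerber [8]; see also [7, 19].

When $X$ is observed at discrete times, the usual approach splits the increments by a threshold [11, 17]. Large increments are read as claims, and the others are used for the volatility. Cai, Guo and You [2] combine this filter with the regularized Laplace inversion of [3], as in [12]. They bound the integrated squared error for $\Phi$ by $O_P(1/\log T)$, where $T$ is the observation time, and they propose goodness-of-fit tests for $F$. A Fourier estimator for a fixed sampling step is studied in [20]. Asymptotically normal estimators that use records of the large claims are given in [10, 18]. All these methods need the large losses.

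We ask what can be learned from the other side of the threshold. Let $Y_i=X_{(i-1)h}-X_{ih}$ be the loss in period $i$, with $h>0$ fixed. The data are
$$\min(Y_i,\vartheta),\qquad i=1,\dots,n.\tag{1.2}$$
These are the net results of an insurer with a stop-loss cover on each period's result. For $\vartheta=0$, only the profitable periods are disclosed.

If $\sigma=0$, the data say nothing about claims above $ch+\vartheta$ except their total intensity. If $\sigma>0$, the density of $Y_i$ is analytic, so the law of (1.2) determines the whole model. Uniqueness theorems of this kind for infinitely divisible laws go back to Rossberg [16] and Ibragimov [9]. They do not say how far a finite sample can see, or how well it determines $\Phi$.

We answer both questions, for bounded $c$ and $\lambda$ and for $\sigma\in[\sigma_-,\sigma_+]$ with $\sigma_->0$. Put
$$\mathsf K=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-x^2/9)}}=1.6173\ldots,\qquad R_n=\sigma_-\sqrt{\frac{3h\log n}{4\mathsf K}}.\tag{1.3}$$

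* **Claims (Theorem 3.1).** For bounded continuous $g$ with $g(0)=0$, the quantity $\lambda Eg(\gamma_1/R_n)$ can be estimated uniformly consistently if and only if $g$ is constant on $[1,\infty)$.
* **Survival probability (Theorem 4.1).** Suppose that $\lambda P(\gamma_1>x)\le Mx^{-p}$ and $m\ge m_0>0$, with the second constraint active in the class. The minimax uniform risk is asymptotic to $MR_n^{1-p}/(2(p-1)m_0)$ for $1<p<11/2$. For $p\ge11/2$ it has order $(\log n)^{-9/4}$, and disclosing all the losses does not improve this order.

The threshold $\vartheta$ enters neither answer.

Both results rest on one extremal problem for subharmonic functions, which we solve in closed form. The problem is self-dual, so the same explicit function gives the upper and the lower bound on the visible range.

The closest work we know concerns stable extrapolation of analytic functions [1, 5], where potential theory also determines a maximal range, and extrapolation of truncated densities [4]. To our knowledge, no minimax theory for the data (1.2) was available. Estimating by the centre of a set of compatible parameters, and matching this with two-point bounds, follows the modulus-of-continuity approach of [6]. Minimum distance estimation of Lévy characteristics, and the use of the derivative of the exponent, appear in [13]. Our estimators use the constants defining the class, and we make no claim about their computational cost.

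Section 2 gives the notation, the estimators and the extremal problem. Section 3 treats the claims, Section 4 the survival probability, and Section 5 a goodness-of-fit test.

## 2. Preliminaries

### 2.1 General notation

* We write $\ell=\log n$ and $R=R_n$. The threshold may depend on $n$, provided $|\vartheta|=o(\sqrt\ell)$.
* $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. Estimates hold for large $n$, uniformly over the parameter class.
* The parameter is $\theta=(c,\sigma,\nu)$, with $\nu=\lambda F$ and $\bar\nu(x)=\nu(x,\infty)$. Its exponent is
$$\psi(s)=cs+\tfrac12\sigma^2s^2+\int(e^{-s\gamma}-1)\,\nu(d\gamma).$$
* $L_f(s)=\int_{\mathbb R}e^{-sy}f(y)\,dy$ is the Laplace transform, and likewise for measures. $\varphi_t$ is the $N(0,t)$ density and $\varphi=\varphi_1$. For a measure, $\|\cdot\|$ is the total variation norm.
* $Q_\theta$ is the law of $Y_1$ and $G_\theta$ its distribution function. Thus $L_{Q_\theta}=e^{h\psi}$ and $Q_\theta=P_\theta*N(-ch,\sigma^2h)$, where $P_\theta$ is compound Poisson on $[0,\infty)$.
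* For two parameters $\theta_1,\theta_2$, the symbol $\Delta$ means first minus second. We put
$$\mathcal Ag=-\Delta c\,g'(0)+\tfrac12\Delta\sigma^2\,g''(0)+\int\big(g(\gamma)-g(0)\big)\,\Delta\nu(d\gamma),$$
so that $\mathcal A(e^{-s\,\cdot})=\Delta\psi(s)$.

We use two assumptions.

**A.** $c\in[c_-,c_+]$, $\sigma\in[\sigma_-,\sigma_+]$ and $\lambda\le\Lambda$. The bounds are positive constants, and either interval may be a single point. This defines the class $\Theta$.

**B.** In addition, $\bar\nu(x)\le Mx^{-p}$ for all $x>0$, and $m\ge m_0$. Here $p>1$, $m_0>0$ and
$$0<c_--m_0<\int_0^\infty\min(\Lambda,Mx^{-p})\,dx .$$
This defines the class $\Theta_p$. The last condition makes the constraint $m\ge m_0$ active.

If $\theta_1$ and $\theta_2$ have the same $c$ and $\sigma$, differentiation along $u\nu_1+(1-u)\nu_2$ gives
$$Q_1-Q_2=h\,\bar P*N(-ch,\sigma^2h)*(\Delta\nu-\Delta\lambda\,\delta_0),\tag{2.1}$$
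where $\bar P$ is a probability measure on $[0,\infty)$.

We also use the standard two-point bound. If the total variation distance between two sample laws tends to zero, the minimax risk is at least $\frac12-o(1)$ times the distance between the two targets.

### 2.2 The estimators

Put $y_0=-|\vartheta|-c_+h$. The empirical distribution function $G_n$ of the losses is observed on $(-\infty,y_0]$. Define
$$\mathcal C_n=\Big\{\theta\in\Theta:\ |G_n(y)-G_\theta(y)|\le\ell\sqrt{G_\theta(y)/n}+\ell^2/n\ \text{ for all }y\le y_0\Big\}.$$
The *midrange estimator* of a real functional is the average of its supremum and infimum over $\mathcal C_n$. Under B we use $\mathcal C_n\cap\Theta_p$. The estimator is zero if the set is empty. When the true parameter lies in the set, the error is at most half the oscillation of the functional over the set.

**Lemma 2.1.** *The true parameter lies in $\mathcal C_n$ with probability at least $1-C/n$. If $\theta_1,\theta_2\in\mathcal C_n$, $\sigma_1\le\sigma_2$ and $t=\sigma_2^2h$, then*
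$$|G_1(y)-G_2(y)|\le4\ell^2n^{-1/2}\beta(y)\quad(y\le y_0),\qquad\beta(y)=e^{-(y-y_0)^2/(4t)}.\tag{2.2}$$

*Proof.* Apply Bernstein's inequality at the points where $G_\theta=i/n$, and use monotonicity between them. This gives the first claim, even with half the tolerance.

Let $\bar G=\max(G_1,G_2)$. Since claims are positive, $\bar G\le\beta^2$ on $(-\infty,y_0]$. Where $\bar G\ge1/n$, the definition of $\mathcal C_n$ gives (2.2). Elsewhere $|G_1-G_2|\le\bar G\le\sqrt{\bar G/n}$. ∎

The spare tolerance allows us to restrict the parameters to a countable set that is dense for $G_\theta$ and the target, which settles measurability. We call a pair in $\Theta$ satisfying (2.2) *close*.

### 2.3 An extremal problem

**Lemma 2.2.** *Let $u$ be subharmonic on $\mathbb C$, with*
$$u(z)\le\tfrac12(\operatorname{Re}z)_+^2\quad(z\in\mathbb C),\qquad u(y)\le\tfrac14y^2-2\mathsf K\quad(y\le0).$$

*(i) For $0<r<\sqrt3$ there is $\kappa=\kappa(r)>0$ such that $u(z)\le\frac12(\operatorname{Re}z)_+^2-\kappa$ whenever $\operatorname{dist}(z,[0,r])\le\kappa$.*

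*(ii) For compact $I\subset(-\infty,-\sqrt6)$ there is $\kappa=\kappa(I)>0$ such that $u(y)\le\frac14y^2-2\mathsf K-\kappa$ on $I$.*

*Proof.* With the principal square root, put
$$\zeta(s)=(1-s)\sqrt{\frac{s+3}{s+1}},\qquad\Pi(s)=\zeta(s)\zeta(-s).$$
The function $\zeta$ is holomorphic off $[-3,-1]$, and
$$\frac{\zeta'(s)}{\zeta(s)}=-\frac{s^2+3s+4}{(1-s)(s+1)(s+3)},\qquad\Pi(s)^2=(1-s^2)(9-s^2).\tag{2.3}$$
On $[0,\infty)$ it is strictly decreasing, with $\zeta(0)=\sqrt3$, $\zeta(1)=0$ and $\zeta(3)=-\sqrt6$. At infinity, $\zeta(s)=-s+O(1/s)$.

Let $\mathbb H=\{\operatorname{Re}s>0\}$. On $\mathbb H\setminus[1,3]$ define
$$\omega(s)=\frac3{\mathsf K}\operatorname{Re}\int_0^s\frac{dx}{\Pi(x)},\qquad V(s)=\tfrac14\operatorname{Re}\big(\zeta(s)^2+\Pi(s)\big)-2\mathsf K\,\omega(s).$$
The boundary values of $\Pi$ are purely imaginary on $[1,3]$ and real on $i\mathbb R$. Also $\int_0^1dx/\Pi=\mathsf K/3$. Hence $\omega$ is single-valued, bounded and harmonic, equals $1$ on $[1,3]$, and vanishes on $i\mathbb R$. It is therefore the harmonic measure of $[1,3]$ in $\mathbb H$.

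The function $V$ is harmonic off the slit and continuous on $\overline{\mathbb H}$. It is bounded, because $\zeta(s)\big(\zeta(s)+\zeta(-s)\big)=O(1)$. On $i\mathbb R$ we have $\Pi=|\zeta|^2$. Thus
$$V=\tfrac12(\operatorname{Re}\zeta)^2\ \text{ on }i\mathbb R,\qquad V=\tfrac14\zeta^2-2\mathsf K\ \text{ on }[1,3].$$
Since $\operatorname{Re}\zeta$ is bounded above on $\mathbb H$, so is $u\circ\zeta-V$. This function is subharmonic off the slit and nonpositive on the boundary. The extended maximum principle [15] gives
$$u(\zeta(s))\le V(s),\qquad s\in\mathbb H.\tag{2.4}$$

By (2.3), for real $s>0$ off the slit,
$$\zeta(-s)\zeta'(s)=\frac{s^3-5s-12}{\Pi(s)}=\frac{\Pi'(s)}2-\frac{12}{\Pi(s)}.$$
Consequently $V'=\frac12\big(\zeta(s)+\zeta(-s)\big)\zeta'(s)$.

For $0<s<1$ we have $\zeta(-s)>\zeta(s)>0$. So $\frac12\zeta^2-V$ has positive derivative there, and it vanishes at $0$. It is therefore positive on $(0,1]$. Continuity of $V$, openness of $\zeta$ and (2.4) give (i).

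For $s>3$ we have $\zeta(-s)>0$. So $\frac14\zeta^2-2\mathsf K-V$ has positive derivative $-\frac12\zeta(-s)\zeta'(s)$, and it vanishes at $3$. This gives (ii). ∎

**Remark 2.3.** The function $V$ comes from applying the classical hodograph method [14] to the associated free boundary problem. Only the verification above is needed. The relation $\sqrt6=\sqrt2\cdot\sqrt3$ between the two endpoints is what makes our upper and lower bounds meet.

We shall also use
$$\omega(s)\ge\kappa\,\frac{\operatorname{Re}s}{1+|s|^2}.\tag{2.5}$$
Indeed, $\int_1^3\log\left|\frac{s+x}{s-x}\right|dx$ is bounded, harmonic off the slit and zero on $i\mathbb R$, so it is at most $C\omega(s)$. Its integrand is at least $2x\operatorname{Re}s/|s+x|^2$.

## 3. Estimation of the claim distribution

### 3.1 The visible range of claim sizes

**Theorem 3.1.** *Let $g$ be bounded and continuous on $[0,\infty)$, with $g(0)=0$. Put $I_n(\theta)=\int g(\gamma/R_n)\,\nu(d\gamma)$. Under A, with the infimum over all estimators based on (1.2),*
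$$\lim_{n\to\infty}\ \inf_{\tilde I}\ \sup_{\theta\in\Theta}E_\theta|\tilde I-I_n(\theta)|=\frac\Lambda2\Big(\sup_{r\ge1}g(r)-\inf_{r\ge1}g(r)\Big).$$
*The midrange estimator attains this limit.*

The proof needs a lemma and two propositions.

**Lemma 3.2.** *For a close pair and $s\in\mathbb H$,*
$$|\Delta\psi(s)|\le C\Big(1+\frac{|s|}\ell\Big)^2\exp\Big(-\kappa\,\frac{\ell^{3/2}\operatorname{Re}s}{\ell+|s|^2}\Big).\tag{3.1}$$
*If both parameters lie in $\Theta_p$ with $p>2$, the same bound holds for $\Delta\psi'$ and $\Delta\psi''$.*

*Proof.* Choose $\alpha>0$ with $9\alpha^2\sigma_+^2h=\frac12$, and let $s\in[\alpha\sqrt\ell,3\alpha\sqrt\ell]$. Split the integral
$$e^{h\psi_1(s)}-e^{h\psi_2(s)}=s\int e^{-sy}(G_1-G_2)(y)\,dy$$
at $y_0$. By (2.2), its modulus is at most
$$e^{s|y_0|}\big(1+Cs\ell^2n^{-1/2}e^{ts^2}\big)=e^{o(\ell)}.$$
Since $\psi_i(s)\ge\frac12\sigma_-^2s^2-\Lambda$, it follows that $|\Delta\psi|\le e^{-\kappa\ell}$ on this interval.

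The function $\Delta\psi(s)/(1+s)^2$ is bounded by $C$ on $\mathbb H$. The two-constants theorem [15] and (2.5) give (3.1) with prefactor $C(1+|s|)^2$. In particular $\Delta\psi(\ell)$ and $\Delta\psi(2\ell)$ are bounded. The jump part of $\Delta\psi$ is bounded too, so
$$|\Delta c|\le C/\ell,\qquad|\Delta\sigma^2|\le C/\ell^2 .$$
Hence $\Delta\psi(s)/(1+s/\ell)^2$ is bounded on $\mathbb H$. A second application of the two-constants theorem proves (3.1).

If $p>2$, the first two derivatives of $\Delta\psi$, divided by $(1+s/\ell)^2$, are also bounded on $\mathbb H$. By (3.1) and Cauchy's estimates they are $O(e^{-\kappa\ell})$ on the same real interval. The same argument applies to them. ∎

The first proposition says that smooth functionals below $R$ are determined.

**Proposition 3.3.** *Fix $\varepsilon\in(0,1)$ and $J\ge1$. There is an integer $d$ such that, for every close pair and every $g\in C^d[0,\infty)$ that is constant on $[(1-\varepsilon)R,\infty)$,*
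$$|\mathcal Ag|\le C\ell^{-J}\|g\|_{C^d}.$$

*Proof.* **Step 1: a linear inequality.** For $y\ge0$ let $k_0(y)=e^{-y}$ and $k(y)=ye^{-y}$, both zero for $y<0$. Put
$$\mu=\Delta c\,\delta_0+\Delta\sigma^2\,\delta_0'-\gamma\,\Delta\nu(d\gamma),\qquad w=k*\mu,\qquad D=k*(Q_1-Q_2).$$
Then $L_\mu=\Delta\psi'$, and $w$ is a function on $[0,\infty)$ with $|w(\gamma)|\le C(1+\gamma)$. Divide the identity
$$h\,\Delta\psi'\,e^{h\psi_2}=(e^{h\psi_1}-e^{h\psi_2})'-h\psi_1'\,(e^{h\psi_1}-e^{h\psi_2})$$
by $(1+s)^2$ and invert the transforms. This gives
$$h\,Q_2*w=-yD+2k_0*D-h\big(c_1D+\sigma_1^2D'-(\gamma\nu_1)*D\big).\tag{3.2}$$

Both $D$ and $D'$ are convolutions of $G_1-G_2$ with fixed finite signed measures on $[0,\infty)$. Moreover,
$$\beta(y-\gamma)\le\beta(y)e^{-\gamma^2/(4t)}\qquad(y\le y_0,\ \gamma\ge0).$$
So the right side of (3.2) is bounded by $C\ell^2(1+|y|)n^{-1/2}\beta(y)$ for $y\le y_0$.

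The law $P_2$ has a convolution inverse, namely the convolution exponential of $-h(\nu_2-\lambda_2\delta_0)$. This inverse lives on $[0,\infty)$ and has norm at most $e^{2\Lambda h}$. Convolving with it yields
$$|(\varphi_t*w)(y+c_2h)|\le C\ell^2(1+|y|)\,n^{-1/2}\beta(y),\qquad y\le y_0.\tag{3.3}$$

**Step 2: continuation.** Replacing $w$ by $w1_{[0,\ell]}$ changes the left side of (3.3) by at most $e^{-\kappa\ell^2}\beta(y)$. Make this replacement and set
$$v(x)=w(\sqrt t\,x+y_0+c_2h),\qquad H(z)=\int e^{zx-x^2/2}v(x)\,dx .$$
The function $v$ lives on $[0,\infty)$ and $\|v\|_1\le C\ell^2$. Since $\varphi*v=\varphi H$, we obtain
$$|H(z)|\le C\ell^3e^{(\operatorname{Re}z)_+^2/2},\qquad|H(y)|\le C\ell^3n^{-1/2}e^{y^2/4}\quad(y\le0).$$
The second bound follows from (3.3) for $y\ge-2\sqrt\ell$, and from the first bound for smaller $y$.

Let $N=\ell/(4\mathsf K)$, so that $n^{-1/2}=e^{-2\mathsf KN}$. Apply Lemma 2.2(i) to $N^{-1}\log\big(|H(\sqrt Nz)|/(C\ell^3)\big)$. With
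$$T_v(a,b)=\int e^{-(x-a)^2/2+ibx}v(x)\,dx=e^{-a^2/2}H(a+ib),$$
we find that $|T_v(a,b)|\le n^{-\kappa}$ whenever $a+ib$ is within $\kappa\sqrt\ell$ of $[0,(1-\varepsilon/2)\sqrt{3N}]$. Everywhere, $|T_v|\le C\ell^2$.

**Step 3: test functions.** Let $q$ be supported in $[-1,(1-\varepsilon)R]$, and put $\tilde q(x)=q(\sqrt t\,x+y_0+c_2h)$. Since $R\le\sqrt{3Nt}$ and $y_0=o(\sqrt\ell)$, the support of $\tilde q$ lies in $[-C,(1-\varepsilon/2)\sqrt{3N}]$. Plancherel's theorem and integration by parts give
$$\int\tilde qv=\frac1{2\pi^{3/2}}\iint T_v\overline{T_{\tilde q}}\,da\,db,\qquad|T_{\tilde q}(a,b)|\le\frac{C\|q\|_{C^d}}{(1+|b|)^d}\,e^{-\operatorname{dist}(a,\operatorname{supp}\tilde q)^2/4}.$$
Use the bound $n^{-\kappa}$ in the region of Step 2, and $C\ell^2$ outside it. For $d$ large enough,
$$\Big|\int qw\Big|\le C\ell^{-J}\|q\|_{C^d}.\tag{3.4}$$

**Step 4: conclusion.** Let $R'=(1-\varepsilon)R$. Since $\mathcal A1=0$, we may assume that $g$ vanishes on $[R',\infty)$. Choose a smooth cutoff $\chi$ equal to $1$ on $[0,R'-1]$ and to $0$ beyond $R'$. Write
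$$g(\gamma)=g(0)\chi(\gamma)e^{-\gamma}+\gamma q(\gamma).$$
By (3.1), $\mathcal A(\chi e^{-\cdot})=\Delta\psi(1)+O(e^{-R'})=O(e^{-\kappa\sqrt\ell})$.

The function $q$ extends to one supported in $[-1,R']$, with $\|q\|_{C^{d+2}}\le C\|g\|_{C^{d+3}}$. Finally,
$$\mathcal A(\gamma q)=-\langle\mu,q\rangle=-\int w\,(q-2q'+q''),$$
and (3.4) applies. ∎

The second proposition says that any rearrangement of claims above $R$ can be concealed.

**Proposition 3.4.** *Fix $1<r<r'$. Let $\tau$ be a signed measure on $[rR,r'R]$ with total mass zero and $\|\tau\|\le2\Lambda$. There is a signed measure $\rho$ on $(0,C\sqrt\ell]$, with total mass zero and $\|\rho\|\le n^{-\kappa}$, that has the following property. If $\theta_1,\theta_2\in\Theta$ have the same $c$, both have volatility $\sigma_-$, and $\Delta\nu=\tau+\rho$, then the total variation distance between the two laws of (1.2) tends to zero.*

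*Proof.* Choose the monetary unit so that $\sigma_-^2h=1$. Translate the axis so that $y_1=|y_0|$ becomes the origin. Then $\tau$ lives on $[rR-y_1,r'R-y_1]$. Let $\mathcal H=L^2((-\infty,0],dy/\varphi(y))$. For $\gamma\ge0$,
$$\|\varphi(\cdot-\gamma)\|_{\mathcal H}\le e^{-\gamma^2/2}.\tag{3.5}$$

We claim that, for a small fixed $\eta>0$, some $\rho_0$ on $[0,\sqrt\ell]$ satisfies
$$\|\rho_0\|\le n^{-\eta},\qquad\|\varphi*(\tau-\rho_0)\|_{\mathcal H}\le n^{-1/2-\eta}.\tag{3.6}$$
Suppose not. The functions $\varphi*\rho_0$ allowed by the first inequality form a compact convex subset of $\mathcal H$. By separation, there is $f$ with $\int_{-\infty}^0f^2\varphi=1$ such that $g(\gamma)=\int_{-\infty}^0f(y)\varphi(y-\gamma)\,dy$ satisfies
$$\int g\,d\tau>n^{-\eta}\max_{[0,\sqrt\ell]}|g|+n^{-1/2-\eta}.$$

Let $g_*$ be the maximum of $|g|$ on the support of $\tau$. Define $N$ by $e^{-2\mathsf KN}=2\Lambda g_*n^\eta$. The last display shows that $e^{-2\mathsf KN}\ge n^{-1/2}$ and that $|g|\le e^{-2\mathsf KN}$ on $[0,\sqrt\ell]$. By (3.5), this bound on $|g|$ extends to $[0,\infty)$.

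Inequality (3.5) also gives $g_*\le n^{-\kappa}$. Hence, for all small $\eta$,
$$\kappa\ell\le N\le\ell/(4\mathsf K),$$
with $\kappa$ independent of $\eta$.

Consider the entire function
$$H(z)=e^{z^2/4}g(-z/\sqrt2)=\int_{-\infty}^0f(y)e^{-yz/\sqrt2}\varphi(y)\,dy .$$
The Cauchy–Schwarz inequality gives $|H(z)|\le e^{(\operatorname{Re}z)_+^2/2}$. For $y\le0$ we have $|H(y)|\le e^{y^2/4-2\mathsf KN}$. So Lemma 2.2 applies to $N^{-1}\log|H(\sqrt Nz)|$.

Now $R\ge\sqrt{3N}$ and $r>1$. As $\gamma$ ranges over the support of $\tau$, the points $-\sqrt2\gamma/\sqrt N$ therefore stay in a fixed compact subset of $(-\infty,-\sqrt6)$. Part (ii) of the lemma gives
$$g_*\le e^{-2\mathsf KN-\kappa N}\le2\Lambda g_*n^{\eta-\kappa'},$$
where $\kappa'>0$ does not depend on $\eta$. This is impossible for $\eta<\kappa'$, which proves (3.6).

Put $\rho=-\rho_0+\rho_0(\mathbb R)\,\delta_{2\sqrt\ell}$. It has total mass zero. By (3.5) and (3.6),
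$$\|\varphi*(\tau+\rho)\|_{\mathcal H}\le2n^{-1/2-\eta}.$$
Translation to the right does not increase the $\mathcal H$-norm. By (2.1), the difference of the two densities of $Y_1+ch-y_1$ thus has $\mathcal H$-norm at most $Cn^{-1/2-\eta}$.

The observation $\min(Y_1,\vartheta)$ is a function of $\min(Y_1+ch-y_1,0)$. The latter variable has density at least $e^{-\Lambda h}\varphi(y+y_1)\ge n^{-o(1)}\varphi(y)$ on $y<0$, and an atom of mass at least $n^{-o(1)}$ at zero. The difference of the two atoms is bounded by the same $\mathcal H$-norm. So the $\chi^2$-divergence for one observation is at most $n^{-1-2\eta+o(1)}$, and the divergence for the sample tends to zero. ∎

### 3.2 The proof of Theorem 3.1

Let $\operatorname{osc}$ be the oscillation of $g$ on $[1,\infty)$, and fix $\varepsilon>0$. Choose a smooth function $g_1$ that vanishes near $0$, is constant on $[1-\varepsilon',\infty)$ for some $\varepsilon'>0$, and satisfies $\|g-g_1\|_\infty\le\frac12\operatorname{osc}+\varepsilon$.

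For a close pair, Proposition 3.3 gives $\int g_1(\gamma/R)\,\Delta\nu(d\gamma)=o(1)$. Therefore
$$|I_n(\theta_1)-I_n(\theta_2)|\le\Lambda\operatorname{osc}+2\Lambda\varepsilon+o(1).$$
Lemma 2.1 gives the upper bound for the midrange estimator.

For the lower bound, choose $r_1,r_2>1$ with $g(r_1)-g(r_2)\ge\operatorname{osc}-\varepsilon$. Apply Proposition 3.4 to $\tau=(\Lambda-\varepsilon)(\delta_{r_1R}-\delta_{r_2R})$, and take
$$\nu_1=(\Lambda-\varepsilon)\delta_{r_1R}+\rho^+,\qquad\nu_2=(\Lambda-\varepsilon)\delta_{r_2R}+\rho^- .$$
The two targets differ by at least $(\Lambda-\varepsilon)(\operatorname{osc}-\varepsilon)-o(1)$. Use the two-point bound and let $\varepsilon\to0$. ∎

## 4. Uniform error of the estimator of the survival probability

### 4.1 The minimax risk

Let $\tilde\Phi_n(x)$ be the midrange estimator of $\Phi(x)$, and put
$$\mathcal R_n=\inf_{\tilde\Phi}\ \sup_{\theta\in\Theta_p}E_\theta\sup_{x\ge0}|\tilde\Phi(x)-\Phi_\theta(x)|.$$
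The infimum is over estimators based on (1.2). Let $\mathcal R_n^{\rm full}$ be the same quantity when all the $Y_i$ are observed.

**Theorem 4.1.** *Assume A and B.*

*(i) If $1<p<11/2$, then*
$$\mathcal R_n\sim\frac{M}{2(p-1)m_0}\left(\frac{3\sigma_-^2h\log n}{4\mathsf K}\right)^{-(p-1)/2}.$$

*(ii) If $p\ge11/2$, then*
$$\kappa(\log n)^{-9/4}\le\mathcal R_n^{\rm full}\le\mathcal R_n\le C(\log n)^{-9/4}.$$

*In both cases $\tilde\Phi_n$ attains the upper bound.*

**Remark 4.2.** The integrated squared error of $\tilde\Phi_n$ on a bounded interval is thus $O_P\big((\log n)^{-\min(p-1,\,9/2)}\big)$. For $p>2$ this is of smaller order than the bound $1/\log T$ in [2], although here the step does not shrink and no loss above the threshold is seen.

### 4.2 The proof of Theorem 4.1

Recall that $\Phi=mW$, where $W$ is nondecreasing and $L_W=1/\psi$ [7]. Equivalently,
$$sL_\Phi(s)=\frac{m}{m+\frac12\sigma^2s+\int_0^\infty(1-e^{-sy})\bar\nu(y)\,dy}.\tag{4.1}$$
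Let $j(x)=x-2+(x+2)e^{-x}$ for $x\ge0$, and $j(x)=0$ for $x<0$. Then $j\in C^2$ and $L_j(s)=s^{-2}(1+s)^{-2}$. For a pair of parameters, put
$$f(x)=\mathcal A[j(x-\cdot)],\qquad\text{so that}\qquad L_f=\Delta\psi\cdot L_j .$$

**Lemma 4.3.** *(a) As $x\to\infty$,*
$$\sup_{\Theta_p}\big(1-\Phi(x)\big)\le(1+o(1))\frac{Mx^{1-p}}{(p-1)m_0}.$$
*(b) For $\theta_1,\theta_2\in\Theta_p$ and every $r>0$, we have $\sup_{[0,r]}|\Delta W|\le C\sup_{[0,r]}|f|$.*

*Proof.* By (4.1), $\Phi$ is the distribution function of a subordinator evaluated at an independent exponential time of rate $m$. The subordinator has drift $\sigma^2/2$ and Lévy density $\bar\nu$. Every such variable is stochastically dominated by the one with parameters $\sigma_+$, $m_0$ and $\min(\Lambda,Mx^{-p})$.

For this single model we use Veraverbeke's theorem [19]: if the integrated claim tail is subexponential, then $1-\Phi(x)\sim m^{-1}\int_x^\infty\bar\nu$. This proves (a).

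For (b), note that $s/\psi$ is the transform of a measure on $[0,\infty)$ of mass $1/m$. Also
$$\frac{s^2}\psi=\frac2{\sigma^2}\Big(1+(L_{\bar\nu}-c)\frac s\psi\Big).$$
So $s(1+s)/\psi$ is the transform of a signed measure on $[0,\infty)$ of norm at most $C$. The claim follows from
$$L_{\Delta W}=-L_f\cdot\frac{s(1+s)}{\psi_1}\cdot\frac{s(1+s)}{\psi_2}.\qquad∎$$

**Upper bound.** Take a close pair in $\Theta_p$. Fix $\varepsilon\in(0,1)$, and put $R'=(1-\varepsilon)R$ and $x_1=R^{1-1/(2p)}$. We first show that
$$\sup_{[0,R']}|f|=O(\ell^{-9/4})+o(R^{1-p}).\tag{4.2}$$

For $x\le x_1$, invert $L_f$ along the line $s=(1+x)^{-1}+ib$ and use Lemma 3.2. The range $|b|\le\sqrt\ell$ contributes at most $\ell^Ce^{-\kappa\sqrt\ell/(1+x_1)}$, which is smaller than every power of $\ell$. With $b_x^2=\ell^{3/2}/(1+x)$, the remaining range contributes at most
$$C\int_0^\infty\Big(1+\frac{b^2}{\ell^2}\Big)b^{-4}e^{-\kappa b_x^2/b^2}\,db\le Cb_x^{-3}.$$
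Thus
$$|f(x)|\le C(1+x)^{3/2}\ell^{-9/4},\qquad x\le x_1.\tag{4.3}$$

If $p\le3$, this is $O(\ell^{-3/2})=o(R^{1-p})$. If $p>3$, apply the same computation to $L_f''$, the transform of $x^2f(x)$, using the derivative bounds of Lemma 3.2. Then $x^2|f(x)|$ also obeys (4.3). Hence $|f|\le C\ell^{-9/4}$ on $[0,x_1]$.

For $x_1\le x\le R'$, split $j(x-\cdot)$ into two parts by a fixed smooth cutoff. One part is smooth, vanishes beyond $x-1$, and has each $C^d$ norm of order at most $R$. By Proposition 3.3, it contributes less than every power of $\ell$. The other part is bounded and supported in $[x-2,x]$. By B, it contributes at most $Cx_1^{-p}=CR^{1/2-p}$. This proves (4.2).

Let $e_n=\sup_{[0,R']}|\Delta W|$ and $\pi_n=\sup_{\Theta_p}(1-\Phi(R'))$. For $x\ge R'$ we have $|\Delta\Phi(x)|\le\pi_n$. For $x\le R'$, use
$$\Delta\Phi=\Delta m\,W_1+m_2\,\Delta W$$
and the monotonicity of $W_1$. They give
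$$|\Delta\Phi(x)|\le|\Delta m|\,W_1(R')+Ce_n\le|\Delta\Phi(R')|+Ce_n\le\pi_n+Ce_n .$$
By (4.2) and Lemmas 2.1 and 4.3, the maximal risk of $\tilde\Phi_n$ is at most
$$(1+o(1))\frac{M\big((1-\varepsilon)R\big)^{1-p}}{2(p-1)m_0}+C\ell^{-9/4}.$$
Letting $\varepsilon\to0$ gives both upper bounds.

**Lower bound in (i).** Take $c=c_-$ and $\sigma=\sigma_-$, and fix a small $\varepsilon>0$. By B, there are $a_0<1$ and $x_0<\infty$ such that the measure with tail
$$\bar\nu_0(x)=a_0\min(\Lambda,Mx^{-p})1_{\{x<x_0\}}$$
has safety margin $m_0+\varepsilon$.

Put $r=(1+\varepsilon)R$ and fix $A>1$. Let $\tau_1$ be the measure on $[r,Ar]$ with tail
$$\bar\tau_1(x)=(1-\varepsilon)M\max(x,r)^{-p}1_{\{x<Ar\}},$$
and let $\tau_2$ be the point mass at $r$ with the same total mass. Take $\rho$ from Proposition 3.4 for $\tau=\tau_1-\tau_2$, and set
$$\nu_1=\nu_0+\tau_1+\rho^+,\qquad\nu_2=\nu_0+\tau_2+\rho^- .$$
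Both parameters lie in $\Theta_p$ for large $n$, because $\|\rho\|\le n^{-\kappa}$ and $\rho$ lives on $(0,C\sqrt\ell]$. Both margins tend to $m_0+\varepsilon$, and
$$m_2-m_1\sim(1-\varepsilon)(1-A^{1-p})\frac{Mr^{1-p}}{p-1}.$$

For $x\le R/2$ we have $f(x)=\int j(x-\gamma)\,\rho(d\gamma)=O(Rn^{-\kappa})$. Lemma 4.3 then gives
$$\Phi_2(R/2)-\Phi_1(R/2)\sim\frac{m_2-m_1}{m_0+\varepsilon}.$$
Apply the two-point bound, and then let $A\to\infty$ and $\varepsilon\to0$.

**Lower bound in (ii).** Again take $c=c_-$ and $\sigma=\sigma_-$, and let $t=\sigma_-^2h$. Choose a real even Schwartz function $q$ whose Fourier transform $\hat q$ is nonnegative, nonzero and supported in $\{1\le|\xi|\le2\}$. For $b\ge1$, let $\mu_b$ be the image under $u\mapsto u^2$ of the signed measure
$$e^{-u^4}\,b\,q(b(u-1))\,du .$$
Take $\nu_1=\varepsilon\mu_b^+$ and $\nu_2=\varepsilon\mu_b^-$. For a small fixed $\varepsilon$, both parameters lie in $\Theta_p$ for all $b$. All moments of $q$ vanish, so $\Delta\lambda$ and $\Delta m$ are $O(b^{-4})$.

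The function $U_y(u)=\varphi_t(y-u^2)e^{-u^4}$ is entire in $u$. Shifting the contour in its Fourier transform by $\pm ia$, with $a\ge1$, gives
$$\int|\hat U_y(\xi)|\,dy\le e^{-a|\xi|}\int\exp\big((2/t+6)a^2u^2-u^4\big)\,du\le Ce^{-a|\xi|+Ca^4}.$$
Choose $a$ to be a small multiple of $b^{1/3}$. Parseval's identity yields
$$\|\varphi_t*\mu_b\|_1\le Cb\,e^{-\kappa b^{4/3}}.$$
This also bounds $|\Delta\lambda|$. Take $b=A\ell^{3/4}$ with $A$ large. By (2.1), $\|Q_1-Q_2\|\le n^{-2}$, so the uncensored samples are asymptotically indistinguishable.

It remains to separate $\Phi_1$ from $\Phi_2$. Let $k_3(x)=x_+^3e^{-x}/6$, and let $f_3$ have transform $\Delta\psi/(1+s)^4$. We have
$$m_1L_{f_3}=-\frac{\psi_1}{(1+s)^2}\,\frac{\psi_2}{(1+s)^2}\,L_{\Delta\Phi}+\Delta m\,\frac{\psi_1}{(1+s)^4}.$$
Each $\psi_i/(1+s)^2$ is the transform of a signed measure of norm at most $C$. Hence
$$\|f_3\|_\infty\le C\|\Delta\Phi\|_\infty+Cb^{-4}.$$
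On the other hand, $f_3(1)=\varepsilon\int k_3(1-\gamma)\,\mu_b(d\gamma)-\Delta\lambda\,k_3(1)$. Substitute $u=1+v/b$. Dominated convergence gives
$$b^3f_3(1)\longrightarrow\frac{2\varepsilon}{3e}\int|v|^3q(v)\,dv=\frac{4\varepsilon}{\pi e}\int\frac{\hat q(\xi)}{\xi^4}\,d\xi>0 .$$
Therefore $\|\Delta\Phi\|_\infty\ge\kappa b^{-3}\ge\kappa'\ell^{-9/4}$. The two-point bound completes the proof. ∎

## 5. A goodness-of-fit test for $\gamma_i$

Let $F_0$ be any distribution on $(0,\infty)$, and consider the hypothesis $F=F_0$ with $c$, $\sigma$ and $\lambda$ unknown. Reject it when $\mathcal C_n$ contains no parameter with claim distribution $F_0$.

**Corollary 5.1.** *Under A, this test has size at most $C/n$, with $C$ independent of $F_0$. Its power tends to one at every fixed $\theta\in\Theta$ with $\lambda>0$ and $F\ne F_0$.*

*Proof.* The size bound is Lemma 2.1. If $F\ne F_0$, there is $g\in C_c^\infty(0,\infty)$ with $\int g\,dF_0=0$ and $\int g\,dF\ne0$. For the pair formed by $\theta$ and any null parameter,
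$$|\mathcal Ag|=\lambda\Big|\int g\,dF\Big|>0 .$$
By Proposition 3.3, no such pair is close when $n$ is large. So the test rejects whenever $\theta\in\mathcal C_n$. ∎

The test is consistent even when $F$ and $F_0$ differ only on claims far above the censoring threshold.
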